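# Identification for Inverse Gaussian Channels with One-Sided Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic identification over the inverse Gaussian (IG) timing channel with distinguishable molecules and release times in $[0,T]$. Over the Gaussian channel, an exponentially small probability of missed identification forces the logarithm of the codebook size to be at most linear in the codeword length $n$. We show that over the IG channel it is superlinear even when this probability is exactly zero. Fix a false-identification bound in $(0,1/4]$, and let the miss probability be zero or exponentially small. Then the optimal codebook size $M^*$ satisfies
$$
(M^*)^{1/n}=\frac{2T}{\lambda}\Big(\ln n-\frac32\ln\ln n\Big)+O(\ln\ln\ln n),
$$
where $\lambda$ is the shape parameter. We also determine $(M^*)^{1/n}$ up to a constant factor for every pair of error bounds in $[0,1/4]$. Finally, suppose that arrivals are read from a fixed finite clock with $r\ge1$ ticks in $(0,T]$. With an exponentially small miss probability and a fixed false-identification bound, the answer becomes $(M^*)^{1/n}\sim r\log^*n$, where $\log^*$ is the iterated logarithm. In this error regime, no finite-output memoryless channel exceeds the order $\ln M^*=O(n\ln\log^*n)$.

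## I. Introduction

A receiver in Shannon's transmission problem has to name the message that was sent. A receiver in the identification problem of Ahlswede and Dueck [2] has one message in mind and only decides whether it was sent. It can err in two ways: by missing its own message (type I), or by accepting another (type II). When the message triggers an alarm, a miss may be unacceptable while an occasional false trigger is tolerable. Identification without misses was studied for randomized encoders by Ahlswede, Cai and Zhang [8]. Here the encoder is deterministic.

Deterministic codes over continuous inputs typically have $\ln M=\Theta(n\ln n)$ [3]. For the IG channel, which models the first-passage times of drifting molecules [9], Salariseddigh and Deppe [1] placed the capacity on this scale between $1/4$ and $3/2$. Colomer, Deppe, Boche and Winter found the value $1/2$ for Gaussian channels [4] and for Bernoulli and related channels [5]. Their reduction in [5] also gives the lower bound $1/2$ for the IG channel, and the usual fidelity argument matches it. We recover this value but do not claim it as new.

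The superlinear growth is known to be fragile. For finite outputs it disappears when both errors are exponentially small [6]. For Gaussian channels it disappears when *either* error is exponentially small [7, Thm. 3], and [7] suggests that similar behavior may extend to other continuous channels. The extended version of [6] treats finite outputs with one exponentially small error. To our knowledge, its bound is linear when the transition probabilities stay away from zero and $O(n\ln\ln n)$ otherwise, and no superlinear code was known in this regime.

The IG channel behaves differently because a molecule cannot arrive before its release. One early arrival therefore refutes a message with certainty. The converse in [1] bounds the smallest of $n$ delays from below, at the scale $1/\ln n$, in order to control a likelihood ratio. We show that this scale is exactly the resolution at which messages can be identified without misses. First arrivals have been used before to improve detection when many molecules carry one symbol [10]. Here each symbol has a single molecule.

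The table summarizes our results. In it, $E>0$ is fixed, and "fixed" means a constant in $(0,1/4]$.

| Receiver | Type I bound | Type II bound | $\ln M^*$ |
|---|---|---|---|
| exact times | fixed | fixed | $\frac12n\ln n+O(n)$ |
| exact times | $0$ or $e^{-nE}$ | fixed | $n\ln\ln n+n\ln\frac{2T}{\lambda}+o(n)$ |
| exact times | fixed | $0$ or $e^{-nE}$ | $O(n)$ |
| finite clock, $r\ge1$ ticks in $(0,T]$ | $e^{-nE}$ | fixed | $n\ln\log^*n+n\ln r+o(n)$ |

### A. Notations

Logarithms are natural, $x^+=\max\{x,0\}$, and $D(\cdot\|\cdot)$ is relative entropy. The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. We write $\log^*n$ for the number of applications of $\ln$ needed to bring $n$ to at most $1$. Positive constants $c,C$ depend only on $\mu,\lambda,T$ and may change between occurrences.

### B. Organization

Section II gives the model and two estimates on the delay. Section III states and proves the theorems, and Section IV discusses extensions and remaining gaps. Auxiliary proofs are in the appendices.

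## II. Problem Setup, Model, and Preliminaries

### A. Channel Model

We use the model of [1]. Molecule $t\in\{1,\dots,n\}$ is released at time $x_t\in[0,T]$. The synchronized receiver recognizes it and observes $Y_t=x_t+Z_t$. The delays are i.i.d. with mean $\mu$ and density
$$
f(z)=\sqrt{\frac{\lambda}{2\pi}}\;e^{\lambda/\mu}\,z^{-3/2}\exp\Big(-\frac{\lambda}{2z}-\frac{\lambda z}{2\mu^2}\Big),\qquad z>0 .
$$
Let $F$ be their distribution function. For $z\ge0$ put
$$
\Lambda(z)=-\ln(1-F(z)),\qquad \psi(z)=\Lambda(z+z^2),\qquad \varphi(z)=\sqrt z\,e^{-\lambda/(2z)} .
$$

### B. Identification Coding

**Definition 1.** An $(n,M,e_1,e_2)$-code consists of codewords $\mathbf c_1,\dots,\mathbf c_M\in[0,T]^n$ and measurable sets $\mathcal D_1,\dots,\mathcal D_M$ such that
$$
P_i(\mathcal D_i^c)\le e_1,\qquad P_j(\mathcal D_i)\le e_2\quad(j\ne i),
$$
where $P_i$ is the output law of $\mathbf c_i$. The largest possible $M$ is $M^*(n,e_1,e_2)$. We use the same notation for other memoryless channels.

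Throughout, $e_1,e_2\in[0,1/4]$ and $L_k=\ln(1/e_k)\in[\ln4,\infty]$.

### C. Estimates on the Delay

**Lemma 1 (Near-Zero Tail).**

(a) $c\varphi(z)\le\Lambda(z)\le C\varphi(z)$ for $0<z\le2$.

(b) For $0<h\le1$, we have $\psi(h)\le C\varphi(h)$ and $h^{-1}\int_0^h\psi(z)\,dz\le Ch\varphi(h)$.

(c) If $h$ is sufficiently small, then $\Lambda(kh)\ge k\Lambda(h)$ for all integers $0\le k\le T/h$.

**Lemma 2 (Cost of a Shift).**

(a) For $|v|\le1$, let $Q_v$ be the law of $Z$ conditioned on $Z>|v|+v^2$. Then $D(Q_v\|\mathrm{law}(v+Z))\le Cv^2$.

(b) For $u\ge0$, we have $D(\mathrm{law}(u+Z)\|\mathrm{law}(Z))\le Cu^2$.

Both lemmas are proved in Appendix A. The conditioning in Lemma 2(a) is needed, since without it the divergence is infinite for every $v>0$.

## III. Optimal Codebook Size of the IG Channel

### A. Main Results

**Theorem 1 (One-Sided Error).** There are constants $C,K,\ell_0$, depending only on $\mu,\lambda,T$, with the following property. If
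$$
\ell:=\ln(n/L_2)\ge\ell_0\qquad\text{and}\qquad 0\le e_1\le\exp(-Kn/\ell^2),
$$
then
$$
\frac{2T}{\lambda}\Big(\ell-\frac32\ln\ell-\ln\ln\ell\Big)-C\;\le\;M^*(n,e_1,e_2)^{1/n}\;\le\;\frac{2T}{\lambda}\Big(\ell-\frac32\ln\ell\Big)+C. \tag{1}
$$

For fixed $e_2>0$ we have $\ell=\ln n+O(1)$, which gives the formula in the abstract. The type II error may also vanish quickly. For $e_1=0$ and $e_2=\exp(-n^\alpha)$ with $0<\alpha<1$, we get $(M^*)^{1/n}\sim(1-\alpha)(2T/\lambda)\ln n$.

**Theorem 2 (All Error Bounds).** There are constants $c,C>0$, depending only on $\mu,\lambda,T$, such that for all $n\ge1$ and $e_1,e_2\in[0,1/4]$,
$$
c\,\Phi\le M^*(n,e_1,e_2)^{1/n}\le C\,\Phi,\qquad
\Phi:=\max\Big\{1,\ \sqrt{\frac{n}{\max\{L_1,L_2\}}},\ \ln\frac{n}{L_2}\Big\}. \tag{2}
$$
The last entry is omitted when $e_2=0$.

With fixed positive errors, (2) gives the capacity $1/2$ in the sense of [1]. It also shows that the threshold $n/\ell^2$ in Theorem 1 has the right order. Indeed, if $L_1\le\varepsilon n/\ell^2$ for a sufficiently small constant $\varepsilon$, then for large $\ell$ the lower bound in (2) exceeds the upper bound in (1).

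**Theorem 3 (Finite Clocks).** Fix $E>0$ and $e_2\in(0,1/4]$, and let $n\to\infty$.

(a) Fix ticks $0<\tau_1<\dots<\tau_m$, of which $r\ge1$ are at most $T$. Suppose that the receiver of the IG channel learns only which of the intervals $(-\infty,\tau_1],(\tau_1,\tau_2],\dots,(\tau_m,\infty)$ contains each $Y_t$. Then
$$
M^*(n,e^{-nE},e_2)^{1/n}=(r+o(1))\log^*n .
$$

(b) Every memoryless channel with $A$ outputs and an arbitrary input set satisfies
$$
M^*(n,e^{-nE},\tfrac14)^{1/n}=O\big((\log^*n)^{A-1}\big),\qquad M^*(n,\tfrac14,e^{-nE})^{1/n}=O(1).
$$

Thus a linear bound on $\ln M^*$ holds for all finite-output channels when the type II error is exponentially small. It fails, already for binary outputs, when only the type I error is.

Theorems 1 and 2 rest on four propositions.

**Proposition 1 (Achievability Without Misses).** For $\ell\ge\ell_0$, the lower bound in (1) holds with $e_1=0$.

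**Proposition 2 (Achievability with Equal Errors).** For $\ln4\le L<\infty$, we have $M^*(n,e^{-L},e^{-L})^{1/n}\ge c\sqrt{n/L}$.

**Proposition 3 (Sharp Converse).** Under the hypotheses of Theorem 1, the upper bound in (1) holds.

**Proposition 4 (General Converse).** For all $n$ and $e_1,e_2\in[0,1/4]$, we have $(M^*)^{1/n}\le C\min\{\Phi_1,\Phi_2\}$, where
$$
\Phi_1=\max\{1,\sqrt{n/L_1},\ln(n/L_2)\},\qquad \Phi_2=\max\{1,\sqrt{n/L_2}\}.
$$

*Proof of Theorems 1 and 2.* Propositions 1 and 3 give Theorem 1, because $M^*$ is nondecreasing in $e_1$. The three entries of $\Phi$ are achieved, up to a constant factor, by $M^*\ge1$, Proposition 2 and Proposition 1. (When $\ln(n/L_2)$ is bounded, $M^*\ge1$ also covers the third entry.) Since $\ln x\le\sqrt x$, we have $\min\{\Phi_1,\Phi_2\}=\Phi$, so Proposition 4 gives the converse. ∎

Proposition 2 is a binary-digit version of the multi-layer codes of [4], [5], and is proved in Appendix C. The other proofs follow.

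### B. Achievability (Lower Bound)

We combine two classical ideas. Constant-sum codes detect errors that all point in one direction [11]. A grid carrying a code of small relative distance packs cube-like bodies well [12].

**Lemma 3 (Constant-Sum Codes).** For integers $q,n\ge1$ and $0<\gamma\le1$, there is a set $\mathcal A\subseteq\{0,\dots,q-1\}^n$ such that
$$
|\mathcal A|\ge\frac{q^n}{nq}\Big(\frac{\gamma}{2e}\Big)^{2\gamma n},\qquad
\sum_t(a_t-a_t')^+>\gamma n\quad\text{for all distinct }\mathbf a,\mathbf a'\in\mathcal A .
$$

The proof is in Appendix B. We now prove Proposition 1.

**Codebook Construction.** Define $\gamma$ and $h$ by
$$
\gamma=\frac1{\ell\ln\ell},\qquad \frac{\lambda}{2h}=\ell-\frac32\ln\ell-\ln\ln\ell-b,
$$
where $b\ge0$ is a constant. If $\ell_0$ is large in terms of $b$, then $\lambda/(2\ell)\le h\le\lambda/\ell$. Lemma 1(a) gives
$$
\Lambda(h)\ge c\,\ell^{-1/2}\cdot e^{b}e^{-\ell}\ell^{3/2}\ln\ell=c\,e^b\,\frac{L_2}{\gamma n}.
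$$
Fix $b$ so that $ce^b\ge1$. Let $q=\lfloor T/h\rfloor+1$, and use the codewords $h\mathbf a$ with $\mathbf a\in\mathcal A$ from Lemma 3.

**Rate Analysis.** We have $\gamma\ln(2e/\gamma)\le C/\ell$. Since $q\le C\ell$ and $\ell\le\ln n$, we also have $n^{-1}\ln(nq)\le C/\ell$. Hence
$$
|\mathcal A|^{1/n}\ge q\,e^{-C/\ell}\ge T/h-C,
$$
which is the lower bound in (1).

**Decoding.** Message $i$ is accepted unless some molecule arrives before its scheduled release:
$$
\mathcal D_i=\{\mathbf y:\ y_t\ge c_{i,t}\text{ for all }t\}. \tag{3}
$$

**Type I Error.** Delays are positive, so $P_i(\mathcal D_i)=1$.

**Type II Error.** Let $\mathbf c_i=h\mathbf a$ and $\mathbf c_j=h\mathbf a'$ be distinct. By independence, Lemma 1(c) and Lemma 3,
$$
P_j(\mathcal D_i)=\exp\Big(-\sum_t\Lambda\big(h(a_t-a_t')^+\big)\Big)\le e^{-\gamma n\Lambda(h)}\le e^{-L_2}=e_2 .
$$
This proves Proposition 1. ∎

### C. Upper Bound (Converse Proof)

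We first record a testing inequality. For $0\le\varepsilon\le1/4$,
$$
Q(\mathcal D)\le\tfrac12\ \text{ and }\ P(\mathcal D^c)\le\varepsilon
\quad\Longrightarrow\quad
D(Q\|P)\ge\tfrac12\ln\frac1{4\varepsilon(1-\varepsilon)}\ge\tfrac1{10}\ln\frac1\varepsilon . \tag{4}
$$
The first step is data processing. The second holds because $4\varepsilon^{4/5}(1-\varepsilon)$ increases on $[0,1/4]$ and equals $3\cdot4^{-4/5}<1$ at $1/4$.

The next lemma says that two codewords must be separated either by early arrivals or in Euclidean distance.

**Lemma 4 (Separation Property).** There is $c_0>0$ with the following property. If $i\ne j$ are messages of an $(n,M,e_1,e_2)$-code and $\mathbf v=\mathbf c_i-\mathbf c_j$ satisfies $\|\mathbf v\|_\infty\le1$, then
$$
\sum_t\psi(|v_t|)>L_2/2\qquad\text{or}\qquad\|\mathbf v\|^2\ge c_0L_1 .
$$

*Proof.* Suppose that the first alternative fails. The event
$$
G=\{\mathbf y:\ y_t-c_{j,t}>|v_t|+v_t^2\text{ for all }t\}
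$$
has probability $P_j(G)=\exp(-\sum_t\psi(|v_t|))$, which is positive and at least $\sqrt{e_2}$. Therefore $Q=P_j(\cdot\mid G)$ satisfies $Q(\mathcal D_i)\le\sqrt{e_2}\le1/2$.

Under $Q$, the variables $Y_t-c_{j,t}$ are independent with laws $Q_{v_t}$. Under $P_i$, they are independent and distributed as $v_t+Z$. By (4) and Lemma 2(a),
$$
L_1/10\le D(Q\|P_i)\le C\|\mathbf v\|^2. \qquad\blacksquare
$$

**Proof of Proposition 3.** Define $h$ by $\lambda/(2h)=\ell-\frac32\ln\ell+b$. For large $\ell_0$ we have $h\le\min\{1,\lambda/\ell\}$. By Lemma 1(b), a sufficiently large constant $b$ gives
$$
\frac1h\int_0^h\psi(z)\,dz\le Ch^{3/2}e^{-\lambda/(2h)}\le Ce^{-b}e^{-\ell}\le\frac{L_2}{8n}.
$$
We pack translates of the truncated cube
$$
\mathcal B=\Big\{\mathbf u\in[-h/2,h/2]^n:\ \sum_t\psi(2|u_t|)\le L_2/4\Big\}.
$$
Markov's inequality, applied to a uniform point of the cube, gives $\mathrm{Vol}(\mathcal B)\ge h^n/2$.

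Suppose that $\mathbf c_i+\mathcal B$ meets $\mathbf c_j+\mathcal B$ for some $i\ne j$. Then $\mathbf v=\mathbf c_i-\mathbf c_j=\mathbf u'-\mathbf u$ with $\mathbf u,\mathbf u'\in\mathcal B$. Since $\psi$ is increasing and $|v_t|\le2\max\{|u_t|,|u_t'|\}$,
$$
\sum_t\psi(|v_t|)\le\sum_t\big(\psi(2|u_t|)+\psi(2|u_t'|)\big)\le L_2/2 .
$$
Also $\|\mathbf v\|_\infty\le h$, so $\|\mathbf v\|^2\le\lambda^2n/\ell^2<c_0L_1$ once $K>\lambda^2/c_0$. This contradicts Lemma 4.

The translates are therefore disjoint, and they lie in a cube of side $T+h$. Hence
$$
M^{1/n}\le2^{1/n}(T/h+1)\le T/h+C,
$$
where we used $T/h\le C\ell\le Cn$. ∎

For a small type II error we need an argument that involves many codewords at once. We apply, inside small cells, the observation that such a code contains a transmission code (cf. [13]).

**Lemma 5 (Local Counting).** Consider an $(n,M,\frac14,e^{-L})$-code over any channel, with $6\le L<\infty$. For every probability measure $R$, fewer than $e^L$ messages satisfy $D(P_i\|R)<L/4$.

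*Proof.* Otherwise choose $N=\lfloor e^L/4\rfloor+1$ such messages. Remove from each of their decoding sets the other $N-1$ sets. The resulting sets are disjoint, and each has probability at least $3/4-(N-1)e^{-L}\ge1/2$ under its own message.

For a uniform message, the mutual information with the output is at most $\max_iD(P_i\|R)<L/4$. By Fano's inequality it is at least
$$
\tfrac12\ln N-\ln2\ge L/2-\ln4>L/4,
$$
a contradiction. ∎

**Proof of Proposition 4.** For $s>0$, partition $[0,T]^n$ into at most $(T/s+1)^n$ cells of side at most $s$. Below, $\varepsilon$ is a sufficiently small constant.

For the bound by $\Phi_1$, take $s=\varepsilon/\Phi_1$. Two codewords in one cell would satisfy $\|\mathbf v\|^2\le ns^2<c_0L_1$. By Lemma 1(b), they would also satisfy
$$
\sum_t\psi(|v_t|)\le Cn\sqrt\varepsilon\,e^{-\lambda\Phi_1/(2\varepsilon)}\le\tfrac12ne^{-\Phi_1}\le L_2/2 .
$$
Lemma 4 excludes this. Hence $M^{1/n}\le T/s+1\le C\Phi_1$.

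For the bound by $\Phi_2$, first suppose $L_2<6$. Then $L_1\ge\ln4>L_2/5$, so $\Phi_1\le\sqrt5\,\Phi_2$ and we are done.

Otherwise put $L=\min\{L_2,6n\}$ and $s=\varepsilon\sqrt{L/n}$. In a given cell, let $R$ be the output law of the corner with the earliest release times. By Lemma 2(b), every codeword in that cell has $D(P_i\|R)\le Cns^2<L/4$. By Lemma 5, the cell contains fewer than $e^{L}\le e^{6n}$ codewords. Hence $M^{1/n}\le e^6(T/s+1)\le C\Phi_2$. ∎

### D. Finite Clocks: Proof of Theorem 3

In this subsection $n$ is large, and implied constants may depend on $E$, the ticks and the number of outputs. A clock cannot confirm that an arrival was impossible unless a tick separates it from the scheduled release. Releases very close to a tick, however, make an arrival before that tick extremely unlikely.

**Codebook Construction.** Put $\omega=r\log^*n$, and define
$$
u_0=\omega^4,\qquad u_k=\exp(u_{k-1}^2),\qquad \pi_k=1/u_k .
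$$
Let $J$ be the largest index with $u_J\le\sqrt n$. Since $u_k\ge\exp(u_{k-1})$, we have $J\le\log^*n$. Since $3u_k^2\le\exp(3u_{k-1}^2)$, we have $J\ge\log^*n-\log^*(3\omega^8)-1$. Thus $J\sim\log^*n$.

Use the $q=rJ\le\omega$ release times
$$
x_{y,k}=\tau_y-F^{-1}(\pi_k),\qquad 1\le y\le r,\quad 1\le k\le J .
$$
For large $n$, the number $F^{-1}(\pi_0)$ is smaller than $\tau_1$ and than every gap between ticks. These release times then lie in $[0,T]$ and increase in lexicographic order. A molecule released at $x_{y,k}$ arrives by $\tau_y$ with probability $\pi_k$. A molecule released at any earlier one of these times does so with probability at least $\pi_{k-1}$.

Label the release times $0,\dots,q-1$ in increasing order, and apply Lemma 3 with $\gamma=1/\omega$. The codebook has size $q^ne^{-o(n)}$, which gives the rate claimed in (a).

**Decoding.** To test message $i$, let $N_{y,k}$ count the positions with $c_{i,t}=x_{y,k}$ and $Y_t\le\tau_y$. Accept if
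$$
N_{y,k}<\theta_kn\quad\text{for all }(y,k),\qquad\text{where }\theta_k=\frac{\pi_{k-1}}{2\omega^3}.
$$

**Type I Error.** Under $P_i$, the count $N_{y,k}$ is binomial with mean at most $n\pi_k$. Chernoff's bound gives $P_i(N_{y,k}\ge\theta_kn)\le(e\pi_k/\theta_k)^{\theta_kn}$. Moreover,
$$
\theta_k\ln\frac{\theta_k}{e\pi_k}=\frac{u_{k-1}}{2\omega^3}-\theta_k\ln\frac e{\theta_k}\ge\frac\omega2-1 .
$$
The type I error is thus at most $\omega e^{-n(\omega/2-1)}$, which is below $e^{-nE}$ for large $n$.

**Type II Error.** For $j\ne i$, Lemma 3 gives at least $\gamma n/q\ge n/\omega^2$ positions with $c_{j,t}<c_{i,t}$. At least $n/\omega^3$ of them share one value $c_{i,t}=x_{y,k}$. Under $P_j$, the count $N_{y,k}$ is then a sum of independent indicators with mean at least $2\theta_kn$. Chernoff's bound gives
$$
P_j(\mathcal D_i)\le e^{-\theta_kn/4}\le e^{-\sqrt n/(8\omega^3)}\longrightarrow0 .
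$$

**Converse, Step 1: One Codeword per Cell.** Let $W$ be a channel with $A$ outputs, and put $\eta=E/(20A)$. As in [6], we discard outputs of probability $O(1/n)$. Call a set of input letters a *cell* if, for any two of its output distributions $p,p'$ and every output $y$,
$$
p(y)\le\frac1{4An}\qquad\text{or}\qquad p(y)\ln\frac{p(y)}{p'(y)}\le\eta. \tag{5}
$$
Suppose that two codewords $\mathbf c_i,\mathbf c_j$ of an $(n,M,e^{-nE},\frac14)$-code lie in a common cell at every position. Let $G$ be the event that $W(Y_t|c_{j,t})>1/(4An)$ for all $t$. Then $P_j(G)\ge3/4$, so the product measure $Q=P_j(\cdot\mid G)$ has $Q(\mathcal D_i)\le1/3$. By (4) and (5),
$$
\frac{nE}{10}\le D(Q\|P_i)\le\ln\frac43+\frac43nA\eta=\ln\frac43+\frac{nE}{15},
$$
which is false for large $n$. Hence $M^{1/n}$ is at most the number of cells in any partition of the input set into cells.

**Converse, Step 2: Counting Cells.** Fix $\varepsilon_0<1/A$ so small that $\eta/(2\varepsilon_0)\ge\max\{1,\ln(2/\eta)\}$, and put $\varepsilon_{k+1}=\exp(-\eta/\varepsilon_k)$. The numbers $w_k=\eta/(2\varepsilon_k)$ satisfy
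$$
w_{k+1}=\tfrac\eta2e^{2w_k}\ge e^{w_k}.
$$
Therefore $\varepsilon_{k_n}\le1/(4An)$ for $k_n=\log^*n+1$ and large $n$.

Partition $[0,1]$ into the following intervals:

- $[0,\varepsilon_{k_n}]$;
- $(\varepsilon_{k+1},\varepsilon_k]$ for $0\le k<k_n$;
- $O(1)$ intervals covering $(\varepsilon_0,1]$, each with endpoint ratio at most $e^\eta$.

Two probabilities in the same interval satisfy (5). For the second kind of interval, this is because $\varepsilon_k\ln(1/\varepsilon_{k+1})=\eta$.

Group the input letters by the intervals containing their $A$ output probabilities. One of these probabilities exceeds $\varepsilon_0$, so there are $O((\log^*n)^{A-1})$ cells. This proves the first bound in (b).

For the clock, $A=m+1$. Let $p_y(x)$ be the probability of the $y$th interval when the release time is $x$, and put $\tau_{m+1}=\infty$. The function $p_y$ is continuous, positive for $x<\tau_y$, and zero for $x\ge\tau_y$. Choose a constant $\xi>0$ so small that the intervals $I_y=(\tau_y-\xi,\tau_y)$, $y\le r$, lie in $[0,T]$, contain no tick, and satisfy:

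- $p_y\le\varepsilon_0$ on $I_y$;
- each $p_{y'}$ with $y'>y$ varies by a factor at most $e^\eta$ on $I_y$.

The functions $p_{y'}$ with $y'<y$ vanish on $I_y$. Splitting $I_y$ according to the interval containing $p_y(x)$ therefore gives at most $k_n+1$ cells.

The rest of $[0,T]$ is a finite union of compact intervals. On each of them, every $p_y$ is either identically zero or continuous and positive, so $O(1)$ further cells suffice. Thus $M^{1/n}\le r\log^*n+O(1)$, which completes (a).

**Converse, Step 3: Small Type II Error.** Put $\zeta=E/(5A)$. Group the input letters by rounding each output probability down to a multiple of $\zeta$. There are at most $(1/\zeta+1)^A$ groups.

For a group with rounded vector $p^\circ$, let $R$ be the distribution proportional to $p^\circ+\zeta$. Every letter $x$ in the group satisfies $W(\cdot|x)\le(1+A\zeta)R$, and hence $D(W(\cdot|x)\|R)\le E/5$. Apply Lemma 5 with $L=nE$ to each product of $n$ groups. This gives $M^{1/n}\le e^E(1/\zeta+1)^A$, the second bound in (b). ∎

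## IV. Conclusions, Discussions and Research Outlook

The two identification errors have different costs over the IG channel. Misses can be eliminated while $\ln M^*$ stays superlinear, whereas an exponentially small false-identification probability cannot be had at any superlinear size.

- **Decoder.** Rule (3) uses no channel parameter and reaches its decision by time $T$. Its type I error stays zero under arbitrary extra delay or loss of molecules. It does rely on exact synchronization.

- **Converse Techniques.** Pairwise separation, the method of [1], cannot prove the linear bound for a small type II error. In the code of Proposition 1, the test $\mathcal D_j^c$ accepts $i$ with probability at least $3/4$ and never accepts $j$. Every pair is thus distinguishable with errors $(1/4,0)$. Yet, by Theorem 2, no code of that size has errors $(1/4,e^{-nE})$ for large $n$.

### A. Other Receiver Geometries

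As [1] notes, delays to curved receivers need not be IG. The leading constant in Theorem 1 depends only on the short-time behavior of the delay.

**Proposition 5.** Let the delays be i.i.d. in $(0,\infty]$, with a positive density on $(0,\infty)$ and possibly an atom at $\infty$. Suppose that $z\ln F(z)\to-\lambda/2<0$ as $z\downarrow0$. Then, for fixed $e_2\in(0,1/4]$,
$$
M^*(n,0,e_2)^{1/n}\sim(2T/\lambda)\ln n .
$$

*Proof.* Fix $0<\varepsilon<1$, and put $h_\pm=(1\pm\varepsilon)\lambda/(2\ln n)$. Then $F(h_\pm)=n^{-1/(1\pm\varepsilon)+o(1)}$.

For achievability, use the grid of spacing $h_+$ with $q=\lfloor T/h_+\rfloor+1$ points, Lemma 3 with $\gamma=1/q$, and decoder (3). There are $q^ne^{-o(n)}$ codewords, and the type II error is at most $\exp(-nF(h_+)/q^2)\to0$.

For the converse, suppose $\|\mathbf c_i-\mathbf c_j\|_\infty\le h_-$. On the event that $Y_t>c_{i,t}$ for all $t$, the law $P_j$ is absolutely continuous with respect to $P_i$. Since $P_i(\mathcal D_i)=1$, we get $P_j(\mathcal D_i)\ge1-nF(h_-)\to1$. Hence $M\le(T/h_-+1)^n$ for large $n$. Now let $\varepsilon\to0$. ∎

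This covers the drift-free Lévy law. It also covers drift-free diffusion in three dimensions, with coefficient $D_0$, toward an absorbing sphere of radius $\rho$ whose surface is at distance $d$. There $F(z)=\frac{\rho}{\rho+d}\operatorname{erfc}(d/\sqrt{4D_0z})$ [14], so the constant $2T/\lambda$ equals $4D_0T/d^2$.

### B. Gap Between Achievability and Converse Bounds

The two sides of (1) differ by $O(\ln\ln\ell)$, and we do not determine this term. We also do not determine the constants in (2), or the behavior of $M^*$ beyond (2) when $L_1$ is a small constant multiple of $n/\ell^2$.

## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* We have $\varphi'(z)=\frac12(z+\lambda)z^{-3/2}e^{-\lambda/(2z)}$. Hence $f/\varphi'$ lies between two positive constants on $(0,2]$. Integrating, and using $F\le\Lambda\le F/(1-F(2))$ on this interval, gives (a).

For $z\le1$, the inequality $1/(z+z^2)\ge1/z-1$ gives $\varphi(z+z^2)\le\sqrt2e^{\lambda/2}\varphi(z)$. Also $\varphi(z)\le(2z^2/\lambda)\varphi'(z)$, so $\int_0^h\varphi\le(2h^2/\lambda)\varphi(h)$. Together with (a), these facts give (b).

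For small $h$, part (a) gives $\Lambda(2h)/\Lambda(h)\ge ce^{\lambda/(4h)}\ge T/h$. So for $2\le k\le T/h$ we have $\Lambda(kh)\ge\Lambda(2h)\ge k\Lambda(h)$. The cases $k=0,1$ of (c) are trivial. ∎

*Proof of Lemma 2.* Let $g=\ln f$. Then $g''(z)=\frac3{2z^2}-\frac\lambda{z^3}\ge-\lambda z^{-3}$. For $z>0$ and $z-v>0$, Taylor's theorem gives
$$
g(z)-g(z-v)\le vg'(z)+\frac{\lambda v^2}{2\min\{z,z-v\}^3}. \tag{6}
$$
For (b), take $v=-u$ and integrate against $f$. We use $\int_0^\infty f'=0$ and $\mathbb E Z^{-3}<\infty$.

For (a), assume $v\ne0$ and put $w=|v|+v^2\le2$. Then
$$
D(Q_v\|\mathrm{law}(v+Z))=\Lambda(w)+\frac1{1-F(w)}\int_w^\infty f(z)\big[g(z)-g(z-v)\big]\,dz .
$$
For $z>w$, the minimum in (6) is at least $v^2$. If also $z\ge2|v|$, it is at least $z/2$. Since $\int_w^\infty f'=-f(w)$, the integral is at most
$$
|v|f(w)+\frac{\lambda v^2}2\Big(8\,\mathbb EZ^{-3}+v^{-6}F(2|v|)\Big).
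$$
The functions $f$, $F$ and $\Lambda$ vanish faster than every power at zero, and $1-F(w)\ge1-F(2)>0$. The divergence is therefore at most $Cv^2$. ∎

## Appendix B. Proof of Lemma 3

At least $q^n/(nq)$ words have the same coordinate sum. For two such words, $\sum_t(a_t-a_t')^+=\sum_t(a_t'-a_t)^+$.

For every $0<\theta<1$, the number of nonnegative integer vectors with sum at most $\gamma n$ is at most $\theta^{-\gamma n}(1-\theta)^{-n}$. With $\theta=\gamma/(1+\gamma)$, this is at most $(2e/\gamma)^{\gamma n}$.

A difference vector is determined by its positive and negative parts. Each word therefore violates the required inequality with at most $(2e/\gamma)^{2\gamma n}$ words of the same sum, itself included. Greedy selection gives $\mathcal A$. ∎

## Appendix C. Proof of Proposition 2

**Noise Bound.** There is $\theta_0>0$ such that $\mathbb Ee^{\theta(Z-\mu)}\le e^{C\theta^2}$ for $|\theta|\le\theta_0$. For $L\le n$, apply Chernoff's bound with $\theta=\theta_0\sqrt{L/n}$. This gives a constant $C_1$ such that, for all $\mathbf w\in[0,1]^n$ and $k\ge1$,
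$$
\Pr\big(\pm\langle\mathbf w,\mathbf Z-\mu\mathbf 1\rangle\ge x_k\big)\le e^{-2kL},\qquad x_k:=C_1k\sqrt{nL}. \tag{7}
$$

**Codebook Construction.** Let $C_2\ge T$ be a constant chosen below. Let $J$ be the largest integer with $\delta:=T2^{-J}\ge C_2\sqrt{L/n}$. If $J<1$, then $\sqrt{n/L}$ is bounded and $M^*\ge1$ suffices. Assume $J\ge1$, so that $L\le n$.

For $\mathbf a\in\{0,\dots,2^J-1\}^n$, let $\rho_k(\mathbf a)=\mathbf a\bmod2^k$. Let $\beta_k(\mathbf a)\in\{0,1\}^n$ be the vector of binary digits of weight $2^{k-1}$. Put $\gamma_k=1/(2k^2)$ and $\eta_k=1/(32k^4)$.

Call $\mathbf a$ *regular* if, for each $1\le k\le J$, at most $\gamma_kn/4$ coordinates satisfy $\rho_{k-1}(\mathbf a)_t+1\le\eta_k2^{k-1}$. For a uniform word, each coordinate does so with probability at most $\eta_k$. By Markov's inequality, the fraction of irregular words is at most $\sum_k4\eta_k/\gamma_k<1/2$.

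For each $k$, color $\{0,1\}^n$ greedily so that distinct words of one color differ in more than $\gamma_kn$ positions. At most $e^{nH(\gamma_k)}$ colors are needed, where $H$ is the binary entropy.

Classify the regular words by the color of $\beta_k(\mathbf a)$ and the integer $\|\rho_k(\mathbf a)\|^2$, for all $k\le J$. We have $\sum_kH(\gamma_k)<\infty$ and $2^J\le\sqrt n$. The number of classes is therefore at most
$$
\prod_{k\le J}n4^ke^{nH(\gamma_k)}\le e^{Cn}.
$$
Take the codewords $\delta\mathbf a$ from a largest class. Their number satisfies $M^{1/n}\ge c2^J\ge c\sqrt{n/L}$.

**Decoding.** Accept $\mathbf a$ if, for all $1\le k\le J$,
$$
S_k:=2^{-k}\langle\rho_k(\mathbf a),\mathbf Y-\delta\mathbf a-\mu\mathbf 1\rangle\ge-x_k .
$$

**Type I Error.** By (7), this error is at most $\sum_{k\ge1}e^{-2kL}\le e^{-L}$.

**Type II Error.** Suppose that $\mathbf a'\ne\mathbf a$ is sent. Let $k$ be the largest index with $\beta_k(\mathbf a)\ne\beta_k(\mathbf a')$. These digit vectors differ in more than $\gamma_kn$ positions. At such a position,
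$$
|a_t-a_t'|\ge\min\{\rho_{k-1}(\mathbf a)_t,\rho_{k-1}(\mathbf a')_t\}+1 .
$$
By regularity, the right side exceeds $\eta_k2^{k-1}$ at all but $\gamma_kn/2$ positions. Hence, for an absolute constant $c_1>0$,
$$
\|\mathbf a-\mathbf a'\|^2\ge\tfrac12\gamma_k\eta_k^24^{k-1}n\ge c_1k2^kn .
$$
We have $\mathbf a-\mathbf a'=\rho_k(\mathbf a)-\rho_k(\mathbf a')$, and the two vectors on the right have equal norms. Thus $\langle\rho_k(\mathbf a),\mathbf a-\mathbf a'\rangle=\|\mathbf a-\mathbf a'\|^2/2$, and
$$
\mathbb ES_k\le-c_1\delta kn/2\le-2x_k
$$
if we choose $C_2=\max\{T,4C_1/c_1\}$. By (7), the probability of acceptance is at most $e^{-2kL}\le e^{-L}$. ∎
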